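# Optimal Stopping of General Stochastic Processes: Pathwise Theory, Approximation Algorithms, and Sharp Performance Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the Q-learning algorithm of Tsitsiklis and Van Roy for discounted optimal stopping. Their guarantees require an ergodic Markov process that satisfies a mixing condition. We prove almost sure, time-averaged guarantees for the same algorithm, with the same step sizes, whenever the rewards and basis functions have bounded fourth moments. No Markov property, stationarity, or mixing is assumed.

If $\alpha$ is the discount factor and $\epsilon$ is the smallest error attainable with the basis functions, the root-mean-square loss of the greedy stopping rule is at most $\epsilon/(1-\alpha)$. For every $\alpha$, no method that observes only rewards and basis functions can guarantee a smaller coefficient. Lowering the stopping threshold by a suitable constant reduces the mean loss to order $\epsilon/(1-\alpha)^{3/4}$, and this exponent is exact for such rules. Both performance bounds also hold for the limit of the algorithm in the original Markov setting. We also give finite-time bounds that involve no mixing time.

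## 1 Introduction

In an optimal stopping problem, a decision maker watches a stream of rewards and chooses when to end it. Large problems are commonly handled by fitting a linear combination of basis functions to the value of continuing, and stopping once the terminal reward reaches the fitted value. In this paper, we show that the standard on-line algorithm for this fit needs no structural assumptions on the process, and we determine how much reward it can lose.

Tsitsiklis and Van Roy (1997) introduced the algorithm. Their main result (their Theorem 2) concerns a stationary ergodic Markov process with invariant distribution $\pi$, subject to growth and mixing conditions. It states that the weights converge to a vector $r^*$ with

$$\|\Phi r^*-Q^*\|_\pi\le\frac{\epsilon}{\sqrt{1-\alpha^2}},\qquad E[J^*(x_0)]-E[J^{\tilde\tau}(x_0)]\le\frac{2\epsilon}{(1-\alpha)\sqrt{1-\alpha^2}}.$$

Here $Q^*$ is the optimal continuation value, $\epsilon$ is its distance from the span of the basis functions, and $J^*$ and $J^{\tilde\tau}$ are the values of an optimal rule and of the greedy rule. The best later performance bound we know of is due to Van Roy (2010), who reduced the second coefficient to a constant multiple of $1/(1-\alpha)$. (The constant, which we quote from memory and do not use, is about 2.17.)

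Other work concerns the computation of $r^*$. Choi and Van Roy (2006), Yu and Bertsekas (2007), and Chen et al. (2019) give faster algorithms with the same limit, and Bhandari et al. (2018) give finite-time bounds for mixing chains. Liu et al. (2025) replace mixing by a law of large numbers in a general convergence theorem. Cooper and Meyn (2025) and Kara (2026) study convergence with partially observed or non-Markov data.

We improve the theorem in three ways.

1. We remove the Markov, stationarity, ergodicity, and mixing assumptions. The weights then need not converge, so we bound the errors and losses incurred along the trajectory, relative to the best weights in hindsight.
2. We reduce the performance coefficient to exactly $1/(1-\alpha)$, for the stronger root-mean-square criterion. We prove that no method using the same observations can do better under this criterion.
3. For the mean loss, we obtain the smaller order $(1-\alpha)^{-3/4}$ from the same weights by shifting the threshold. We prove that no shift achieves a smaller order.

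The closest precedent for the first improvement is the work of Schapire and Warmuth (1996); see also (Forster and Warmuth, 2003) and (Li, 2008). They analyze a slightly modified temporal-difference method on arbitrary sequences, and our Theorem 2(a) is a counterpart of their prediction bound. From them we take the idea of telescoping the squared distance to a comparison vector along the trajectory. Their problem has no decisions, and its targets are sums of observed rewards. Our target is a Snell envelope, which is never observed, and our main conclusions concern the decisions.

Section 2 formulates the problem. Section 3 bounds the loss of a stopping rule built from any approximation. Section 4 analyzes the algorithm and shows that the bounds are sharp. Section 5 extends the analysis to finite times.

## 2 The Optimal Stopping Problem

Let $\{\mathcal F_t \mid t=0,1,\ldots\}$ be any filtration on a probability space, and write $E_t$ for expectation conditioned on $\mathcal F_t$. We are given adapted continuation rewards $g_t$, adapted terminal rewards $G_t$, and a discount factor $\alpha\in(0,1)$. The value at time $t$ of a stopping time $\tau\ge t$ is

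$$J_t^\tau=E_t\left[\sum_{s=t}^{\tau-1}\alpha^{s-t}g_s+\alpha^{\tau-t}G_\tau\right].$$

Terms containing $\alpha^{\tau-t}$ are zero when $\tau=\infty$. The optimal value and the optimal continuation value are

$$J_t^*=\operatorname*{ess\,sup}_{\tau\ge t}J_t^\tau,\qquad Q_t^*=g_t+\alpha E_t[J_{t+1}^*].$$

Approximations are built from an adapted process $\phi_t\in\Re^K$ of basis function values.

By the *stationary setting* we mean the following special case. The process $x_t$ is stationary, ergodic, and Markov, with distribution $\pi$ and transition operator $P$. We have $g_t=g(x_t)$, $G_t=G(x_t)$, and $\phi_t=\phi(x_t)$, where all functions lie in $L_2(\pi)$ and the components of $\phi$ are linearly independent. We write $\Phi r=\phi'r$, and we let $\Pi$ be the projection onto these functions.

We use two facts about this setting (Tsitsiklis and Van Roy, 1997, Theorem 1 and Lemma 5). First, $J_t^*=J^*(x_t)$, where $J^*$ is the unique solution in $L_2(\pi)$ of $J=\max\{G,g+\alpha PJ\}$. Second, exactly one vector $r^*$ satisfies

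$$\Phi r^*=\Pi\big(g+\alpha P\max\{G,\Phi r^*\}\big).\tag{1}$$

This is the limit in their convergence theorem.

## 3 Basic Theory

This section relates the loss of a stopping rule to the error of the approximation that defines it. No particular algorithm is involved.

### 3.1 Assumptions and Main Result

**Assumption 1** *We have $\sup_tE[g_t^2+G_t^2]<\infty$.*

The cumulative discounted reward is then dominated by an integrable random variable and converges almost surely. The Snell envelope theorem (Neveu, 1975, Chapter VI) gives $J_t^*=\max\{G_t,Q_t^*\}$. Define

$$\xi_{t+1}=\alpha\big(J_{t+1}^*-E_t[J_{t+1}^*]\big),\qquad\sigma_t^2=E_t[\xi_{t+1}^2],$$

so that $E_t[\xi_{t+1}]=0$ and

$$g_t=Q_t^*-\alpha J_{t+1}^*+\xi_{t+1}.\tag{2}$$

Note that $|J_t^*|\le E_t\sum_{s\ge t}\alpha^{s-t}(|g_s|+|G_s|)$. Hence, if the rewards are bounded in $L_p$ for some $p\ge2$, so are $J_t^*$, $Q_t^*$, $\xi_{t+1}$, and $\sigma_t$.

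Let $Q_t$ be any adapted real process, regarded as an approximation of $Q_t^*$. For a constant *margin* $\nu$, define a stopping time and its loss by

$$\tau(t,\nu)=\min\{s\ge t\mid G_s\ge Q_s-\nu\},\qquad L_t^\nu=J_t^*-J_t^{\tau(t,\nu)}.$$

The *greedy rule* has $\nu=0$, and we write $L_t=L_t^0$.

The errors in the continuation value and in the value are

$$e_t=Q_t-Q_t^*,\qquad u_t=\max\{G_t,Q_t\}-J_t^*.$$

Since $\max\{G_t,\cdot\}$ is nondecreasing and nonexpansive, $u_t$ lies between $0$ and $e_t$. The quantities that the algorithm will control are

$$a_t=e_t^2-\alpha^2u_t^2,\qquad b_t=e_t-\alpha u_{t+1}.$$

Finally, let $W_t=|Q_t^*-G_t|$. For a nonnegative process $c$ and $\lambda\in(0,1)$, let

$$(D_\lambda c)_t=(1-\lambda)E_t\left[\sum_{s\ge t}\lambda^{s-t}c_s\right].$$

**Theorem 1** *Under Assumption 1, every adapted process $Q_t$ has the following properties.*

*(a) We have $(1-\alpha^2)e_t^2\le a_t$.*

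*(b) With $c_t=\min\{a_t,W_t^2\}$, we have $(1-\alpha)^2(L_t)^2\le(D_\alpha c)_t$.*

*(c) For $\nu>0$, let $\tilde c_t=\min\{a_t,2\nu W_t\}$ and $k_t=\min\{2\sqrt{a_t}\,|b_t|,W_t^2\}$. Then*

$$L_t^\nu\le\nu+\frac{(D_\alpha\tilde c)_t}{2\nu(1-\alpha)}+\frac{\sqrt{(D_{\alpha^2}k)_t}}{(1-\alpha^2)^{3/4}}.$$

The truncations by $W_t$ will spare us from estimating moments of the weights.

### 3.2 Preliminaries

Let $\ell_t=J_t^*-Q_t^*$ be the cost of continuing at time $t$. The cost of stopping is $J_t^*-G_t$. Both lie in $[0,W_t]$. We begin with the standard decomposition of the loss into these costs.

**Lemma 1** *Under Assumption 1, every stopping time $\tau\ge t$ satisfies*

$$J_t^*-J_t^\tau=E_t\left[\sum_{s=t}^{\tau-1}\alpha^{s-t}\ell_s+\alpha^{\tau-t}(J_\tau^*-G_\tau)\right].$$

**Proof:** By (2), $g_s=J_s^*-\alpha J_{s+1}^*-\ell_s+\xi_{s+1}$. Multiply by $\alpha^{s-t}$ and sum over $t\le s<\tau$. All series converge absolutely in $L_1$. The first two terms telescope to $J_t^*-\alpha^{\tau-t}J_\tau^*$. The last term contributes zero conditional expectation, because $\{s<\tau\}\in\mathcal F_s$. **q.e.d.**

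The next lemma shows that $a_t$ dominates the squared cost of wrongly continuing, with no factor depending on $\alpha$.

**Lemma 2** *If $Q_t>G_t$, then $a_t\ge\ell_t^2+2(Q_t-G_t)\ell_t$. If $Q_t\le G_t$, then $a_t\ge(1-\alpha^2)(J_t^*-G_t)^2$.*

**Proof:** Suppose that $Q_t>G_t$. The claim is trivial if $\ell_t=0$. Otherwise $J_t^*=G_t$, so $u_t=Q_t-G_t$ and $e_t=u_t+\ell_t$. Hence

$$a_t\ge e_t^2-u_t^2=\ell_t^2+2u_t\ell_t.$$

If $Q_t\le G_t$, then $u_t=G_t-J_t^*$, and the claim follows from $|u_t|\le|e_t|$. **q.e.d.**

### 3.3 Proof of Theorem 1

Part (a) follows from $|u_t|\le|e_t|$.

For Part (b), let $\tau=\tau(t,0)$. The numbers $(1-\alpha)\alpha^{s-t}$ for $t\le s<\tau$, together with $\alpha^{\tau-t}$, sum to one. Multiply the identity in Lemma 1 by $1-\alpha$ and apply Jensen's inequality to get

$$(1-\alpha)^2(L_t)^2\le E_t\left[\sum_{s=t}^{\tau-1}(1-\alpha)\alpha^{s-t}\ell_s^2+\alpha^{\tau-t}(1-\alpha)^2(J_\tau^*-G_\tau)^2\right].$$

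By Lemma 2, $\ell_s^2\le c_s$ for $t\le s<\tau$, and $(1-\alpha)(J_\tau^*-G_\tau)^2\le c_\tau$. The right-hand side is therefore at most $(D_\alpha c)_t$.

For Part (c), let $\tau=\tau(t,\nu)$. For $t\le s<\tau$ we have $Q_s-G_s>\nu$, so Lemma 2 gives $\ell_s\le\tilde c_s/(2\nu)$. This bounds the sum in Lemma 1 by the second term of the claim.

To bound the cost of stopping, let $v_s=\max\{-u_s,0\}$. Then $v_s\le J_s^*-G_s\le W_s$, and

$$J_\tau^*-G_\tau=-u_\tau+\max\{Q_\tau-G_\tau,0\}\le v_\tau+\nu.$$

Since $e_s=b_s+\alpha u_{s+1}$, we have $v_s\le\max\{-e_s,0\}\le|b_s|+\alpha v_{s+1}$. Using Part (a),

$$v_s^2-\alpha^2v_{s+1}^2\le2v_s(v_s-\alpha v_{s+1})\le2v_s|b_s|\le\frac{2\sqrt{a_s}\,|b_s|}{\sqrt{1-\alpha^2}}.$$

The left-hand side is also at most $W_s^2$, and hence at most $k_s/\sqrt{1-\alpha^2}$. Because $\alpha^sW_s\to0$ almost surely, we can telescope from $\tau$ onward to obtain

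$$\alpha^{2(\tau-t)}v_\tau^2\le\frac1{\sqrt{1-\alpha^2}}\sum_{s\ge t}\alpha^{2(s-t)}k_s.$$

By Jensen's inequality, $E_t[\alpha^{\tau-t}v_\tau]\le(1-\alpha^2)^{-3/4}\sqrt{(D_{\alpha^2}k)_t}$. Lemma 1 now gives Part (c). **q.e.d.**

## 4 An Approximation Scheme

We first recall the algorithm and state our main theorem. Sections 4.2 and 4.3 contain the proof, and Section 4.4 gives matching lower bounds.

### 4.1 The Approximation Algorithm

Starting from a fixed $r_0\in\Re^K$, the algorithm of Tsitsiklis and Van Roy sets

$$r_{t+1}=r_t+\gamma_t\phi_t\delta_t,\qquad\delta_t=g_t+\alpha\max\{G_{t+1},\phi_{t+1}'r_t\}-\phi_t'r_t.\tag{3}$$

We take $Q_t=\phi_t'r_t$. Thus each stopping decision uses the weights available at that time, and learning proceeds along the whole trajectory regardless of these decisions. We write $\|\cdot\|$ for the Euclidean norm.

**Assumption 2** *We have $\sup_tE[g_t^4+G_t^4+\|\phi_t\|^4]<\infty$.*

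**Assumption 3** *The step sizes are deterministic, positive, and nonincreasing, with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$.*

Assumption 3 is the original step size condition. Assumption 2 follows from Assumptions 1 and 5 of (Tsitsiklis and Van Roy, 1997), which give moments of all orders.

In place of an invariant distribution, we use averages along the sample path:

$$\operatorname{av}[X]=\limsup_{n\to\infty}\frac{\sum_{t<n}\gamma_tX_t}{\sum_{t<n}\gamma_t},\qquad\|X\|_\gamma=\sqrt{\operatorname{av}[X^2]},\qquad\epsilon=\inf_{r\in\Re^K}\|\phi'r-Q^*\|_\gamma.$$

The infimum is taken separately on each path. Summation by parts shows that $\operatorname{av}[X]$ equals the ordinary long-run average whenever the latter exists. In the stationary setting, the ergodic theorem therefore gives $\epsilon=\|\Pi Q^*-Q^*\|_\pi$.

**Theorem 2** *Fix $\nu>0$. Under Assumptions 2 and 3, statements (a)–(c) hold almost surely.*

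*(a) The approximations satisfy*

$$\|Q-Q^*\|_\gamma\le\frac{\epsilon}{\sqrt{1-\alpha^2}}.$$

*(b) The loss of the greedy rule satisfies*

$$\operatorname{av}[L]\le\|L\|_\gamma\le\frac{\epsilon}{1-\alpha}.$$

*(c) The loss of the rule with margin $\nu$ satisfies*

$$\operatorname{av}[L^\nu]\le\nu+\frac{\epsilon^2}{2\nu(1-\alpha)}+\frac{\sqrt3\,\epsilon}{(1-\alpha^2)^{3/4}}.$$

*(d) In the stationary setting, with no further assumptions, the same bounds hold for $Q_t=\phi_t'r^*$, with expectations in place of path averages. In particular, $\tilde\tau=\min\{t\mid G(x_t)\ge(\Phi r^*)(x_t)\}$ satisfies*

$$E[J^*(x_0)]-E[J^{\tilde\tau}(x_0)]\le\|J^*-J^{\tilde\tau}\|_\pi\le\frac1{1-\alpha}\|\Pi Q^*-Q^*\|_\pi.$$

Part (c) requires a choice of margin. If $\bar\epsilon$ is a positive constant with $\epsilon\le\bar\epsilon$, then $\nu=\bar\epsilon/\sqrt{2(1-\alpha)}$ gives a mean loss of at most

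$$\left(\frac{\sqrt2}{\sqrt{1-\alpha}}+\frac{\sqrt3}{(1-\alpha^2)^{3/4}}\right)\bar\epsilon\le\frac{3.2\,\bar\epsilon}{(1-\alpha)^{3/4}}.$$

In the stationary setting, this one scalar can also be tuned by simulation, as is commonly done for exercise thresholds (Andersen, 1999).

The pricing example of Tsitsiklis and Van Roy has $\alpha=e^{-0.0004}$. Their performance coefficient is then about 177,000, while those of Parts (b) and (c) are about 2,500 and 435.

The filtration may contain information that the algorithm never sees. The theorem therefore covers partially observed problems, with a fully informed decision maker as the benchmark. It also covers every bounded deterministic sequence.

### 4.2 Preliminaries

For a comparison vector $r\in\Re^K$, define

$$\eta_t=\phi_t'r-Q_t^*,\qquad d_t=\phi_t'(r_t-r)=e_t-\eta_t,\qquad y_t=b_t-\eta_t.$$

The following algebraic facts take the place of the contraction argument.

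**Lemma 3** *For any sequence $r_t$, with $Q_t=\phi_t'r_t$ and $\delta_t$ defined as in (3), we have*

$$\delta_t=\xi_{t+1}-b_t+\zeta_t,\qquad\text{where }|\zeta_t|\le|\phi_{t+1}'(r_{t+1}-r_t)|,\tag{4}$$

$$2d_tb_t=e_t^2-\alpha^2u_{t+1}^2+y_t^2-\eta_t^2,\tag{5}$$

$$k_t\le2(a_t+y_t^2)+\eta_t^2.\tag{6}$$

**Proof:** By (2),

$$g_t+\alpha\max\{G_{t+1},Q_{t+1}\}-Q_t=\xi_{t+1}-b_t.$$

Replacing $Q_{t+1}$ by $\phi_{t+1}'r_t$ gives (4). Equation (5) is the identity

$$2(e-\eta)(e-w)=e^2-w^2+(e-w-\eta)^2-\eta^2$$

with $w=\alpha u_{t+1}$. For (6), use $|b_t|\le|y_t|+|\eta_t|$ to get $2\sqrt{a_t}\,|b_t|\le(a_t+y_t^2)+(a_t+\eta_t^2)$. **q.e.d.**

We also need a standard martingale estimate.

**Lemma 4** *Under Assumption 1, for any adapted real process $f_t$ there is an almost surely finite $C$ such that, for all $n$,*

$$\Big|\sum_{t<n}f_t\xi_{t+1}\Big|\le C\Big(1+\sum_{t<n}f_t^2\sigma_t^2\Big).$$

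**Proof:** Let $V_t=1+\sum_{s\le t}f_s^2\sigma_s^2$ and $V_{-1}=1$. The conditional second moment of $f_t\xi_{t+1}/V_t$ is at most $1/V_{t-1}-1/V_t$. Thus $N_n=\sum_{t<n}f_t\xi_{t+1}/V_t$ is a martingale bounded in $L_2$, and its paths are almost surely bounded. Summation by parts gives the claim with $C=2\sup_n|N_n|$. **q.e.d.**

The next two proofs use the following consequence of summation by parts, valid for any nonnegative sequence $U_t$:

$$\sum_{t<n}\gamma_t(U_{t+1}-U_t)\le\gamma_nU_n+\sum_{t=1}^n(\gamma_{t-1}-\gamma_t)U_t.\tag{7}$$

It says that a time shift hardly changes a weighted sum, and it is our substitute for stationarity.

**Lemma 5** *Let Assumption 3 hold. If $c_t\ge0$ is $\mathcal F_{t+1}$-measurable and bounded in $L_2$, then $\operatorname{av}[D_\lambda c]\le\operatorname{av}[c]$ almost surely.*

**Proof:** The process $U=D_\lambda c$ is bounded in $L_2$. The variables

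$$m_{t+1}=(1-\lambda)c_t+\lambda U_{t+1}-U_t$$

are martingale differences bounded in $L_2$, so $\sum_t\gamma_tm_{t+1}$ converges almost surely. Moreover,

$$(1-\lambda)(U_t-c_t)=\lambda(U_{t+1}-U_t)-m_{t+1}.$$

The right-hand side of (7) is almost surely bounded in $n$, because both $\sum_t\gamma_t^2U_t^2$ and $\sum_t(\gamma_{t-1}-\gamma_t)U_t$ have finite expectation. Hence $\sup_n\sum_{t<n}\gamma_t(U_t-c_t)<\infty$. Divide by $\sum_{t<n}\gamma_t$, which tends to infinity. **q.e.d.**

We can now prove the main estimate for the algorithm.

**Lemma 6** *Under Assumptions 2 and 3, the following holds almost surely. For every $\theta\in(0,1)$ there is a finite $C$ such that, for all $n$ and all $r\in\Re^K$,*

$$\sum_{t<n}\gamma_t(a_t+y_t^2)\le\frac1{(1-\theta)^2}\sum_{t<n}\gamma_t\eta_t^2+C(1+\|r\|^2).$$

**Proof:** Set $\gamma_{-1}=\gamma_0$, and define

$$Z_t=|g_t|+|G_{t+1}|+|Q_t^*|+\|\phi_t\|+\|\phi_{t+1}\|+\sigma_t,$$

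$$\beta_t=7\gamma_t^2Z_t^4+3(\gamma_{t-1}-\gamma_t)Z_t^2.$$

The process $Z_t$ is bounded in $L_4$. The following properties, none of which involves $r$, therefore hold almost surely.

(i) We have $\sum_t\beta_t<\infty$, since this sum has finite expectation. In particular, $\gamma_tZ_t^2\to0$.

(ii) The series $\sum_t\gamma_t\xi_{t+1}\phi_t$ and $\sum_t\gamma_t\xi_{t+1}Q_t^*$ converge, since their partial sums are martingales bounded in $L_2$.

(iii) The conclusion of Lemma 4 holds for $f_t=\gamma_te_t$.

Fix such a path and fix $\theta$. Below, $C$ denotes finite numbers that may depend on the path and on $\theta$, but not on $n$ or $r$. Write

$$X_t=\|r_t-r\|^2,\quad R=1+\|r\|^2,\quad A_n=\sum_{t<n}\gamma_t(a_t+y_t^2),\quad S_n=\sum_{t<n}\gamma_t\eta_t^2.$$

Both $|\delta_t|$ and $|u_t|$ are at most $Z_t(1+\|r_t\|)$, so their squares are at most $3Z_t^2(R+X_t)$. Also $d_t^2\le Z_t^2X_t$ and $|\zeta_t|\le\gamma_tZ_t^2|\delta_t|$. By (3) and (4),

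$$\begin{aligned}
X_{t+1}-X_t&=2\gamma_td_t\delta_t+\gamma_t^2\|\phi_t\|^2\delta_t^2\\
&\le2\gamma_td_t(\xi_{t+1}-b_t)+\gamma_t^2Z_t^2(d_t^2+2\delta_t^2)\\
&\le2\gamma_td_t(\xi_{t+1}-b_t)+7\gamma_t^2Z_t^4(R+X_t).
\end{aligned}$$

By (5), $2d_tb_t=a_t+y_t^2-\eta_t^2-\alpha^2(u_{t+1}^2-u_t^2)$. Sum over $t<n$ and apply (7) to $U_t=u_t^2$. This gives

$$X_n+A_n\le X_0+S_n+2\sum_{t<n}\gamma_td_t\xi_{t+1}+\sum_{t\le n}\beta_t(R+X_t)+3\gamma_nZ_n^2(R+X_n).\tag{8}$$

We next bound the martingale term. Since $d_t=e_t-\phi_t'r+Q_t^*$, properties (ii) and (iii) and Theorem 1(a) give

$$2\sum_{t<n}\gamma_td_t\xi_{t+1}\le CR+C\sum_{t<n}(\gamma_tZ_t^2)\gamma_ta_t.$$

By (i), $C\gamma_tZ_t^2\le\theta$ for all but finitely many $t$. After enlarging $C$, the last display is thus at most $CR+\theta A_n$.

To bound the remaining terms of (8), choose $N\ge1$ such that

$$\sum_{t\ge N}\beta_t+3\sup_{t\ge N}\gamma_tZ_t^2\le\theta.$$

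For $t<N$ we have $X_t\le CR$. Hence, for every $n$,

$$X_n+(1-\theta)A_n\le S_n+CR+\theta\max_{t\le n}X_t.$$

The right-hand side is nondecreasing in $n$, and $A_n\ge0$. It follows that $\max_{t\le n}X_t\le(S_n+CR)/(1-\theta)$. Substituting this back gives $(1-\theta)^2A_n\le S_n+CR$. **q.e.d.**

### 4.3 Proof of Theorem 2

Divide the inequality of Lemma 6 by $\sum_{t<n}\gamma_t$, let $n\to\infty$, and then let $\theta\to0$. Almost surely, for every $r$,

$$\operatorname{av}[a+y^2]\le\operatorname{av}[\eta^2].$$

Neither $a$ nor $k$ depends on $r$. Using (6) and taking the infimum over $r$, we obtain

$$\operatorname{av}[a]\le\epsilon^2,\qquad\operatorname{av}[k]\le3\epsilon^2.$$

Part (a) now follows from Theorem 1(a).

Since $W_t$ is bounded in $L_4$, the processes $c$, $\tilde c$, and $k$ of Theorem 1 satisfy the hypotheses of Lemma 5. Hence

$$\operatorname{av}[D_\alpha c]\le\epsilon^2,\qquad\operatorname{av}[D_\alpha\tilde c]\le\epsilon^2,\qquad\operatorname{av}[D_{\alpha^2}k]\le3\epsilon^2.$$

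The functional $\operatorname{av}$ is subadditive, and $\operatorname{av}[\sqrt X]\le\sqrt{\operatorname{av}[X]}$ for $X\ge0$. Parts (b) and (c) therefore follow from the corresponding parts of Theorem 1.

For Part (d), apply Lemma 3 to the constant sequence $r_t=r^*$, for which $\zeta_t=0$. Choose $r$ so that $\Phi r=\Pi Q^*$. Equation (1) says that $E[\phi_0\delta_0]=0$. Since $E[\phi_0\xi_1]=0$, Equation (4) gives $E[\phi_0b_0]=0$, and so $E[d_0b_0]=0$. Taking expectations in (5) and using $E[u_1^2]=E[u_0^2]$, we find

$$E[a_0]+E[y_0^2]=\epsilon^2.$$

Thus $E[a_0]\le\epsilon^2$ and $E[k_0]\le3\epsilon^2$. For a stationary process, $D_\lambda$ preserves the mean. Taking expectations in Theorem 1 and applying Jensen's inequality completes the proof. **q.e.d.**

### 4.4 On the Sharpness of the Bounds

All of our lower bounds hold in the stationary setting with one basis function. The worst-case coefficients in Theorem 2(a) and (b) are therefore the same for ergodic Markov processes as for general ones.

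Extend the stationary process to negative times. Call a stopping time $\tau\ge0$ *observable* if each event $\{\tau\le t\}$ is determined by $(g_s,G_s,\phi_s)_{s\le t}$ and an independent randomization. Such a rule may use an infinite training history, unlimited computation, and knowledge of the law of the process.

**Theorem 3** *Let $\kappa\in(0,1)$. Each of the following holds for some problem in the stationary setting with $K=1$ and $\epsilon>0$, where $Q_t=\phi_t'r^*$.*

*(a) For any given $\alpha$, we have $\|\Phi r^*-Q^*\|_\pi=\epsilon/\sqrt{1-\alpha^2}$.*

*(b) For any given $\alpha$, we have $E[L_0]\ge(1-\kappa)\epsilon/(1-\alpha)$.*

*(c) For any given $\alpha$, every observable stopping time satisfies*

$$E\big[(J_0^*-J_0^\tau)^2\big]^{1/2}\ge\frac{(1-\kappa)\epsilon}{1-\alpha}.$$

*(d) For $\alpha=1-1/(4w^2)$, where $w\ge2$ is any given integer, every real margin $\nu$ satisfies*

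$$E[L_0^\nu]\ge\frac{\epsilon}{16(1-\alpha)^{3/4}}.$$

Part (a) is included for completeness. Lower bounds of this kind are known for linear fixed point equations; see (Mou et al., 2020) and (Amortila et al., 2023).

**Proof:** We use the following observation in (a), (b), and (d). If $G\le0$ and $g$ is orthogonal to $\phi$, then $r^*=0$ by (1).

*(a)* Let $x_{t+1}=x_t+\vartheta$ on the circle, where $\vartheta=\arccos\alpha$, and let $\pi$ be uniform on the closure of an orbit. Invariance forces $E[\cos2x_0]=E[\sin2x_0]=0$. Take

$$\phi(x)=\cos(x+\vartheta),\qquad g(x)=\sin\vartheta\,\sin(x+\vartheta),\qquad G=-1.$$

Then $g$ is orthogonal to $\phi$, and $J^*(x)=Q^*(x)=\cos x=\alpha\phi(x)+g(x)$. Hence $r^*=0$ and $\epsilon=\|g\|_\pi=\sqrt{1-\alpha^2}\,\|Q^*\|_\pi$.

*(b)* Let the $x_t$ be independent fair signs. Take $\phi(x)=x$, $g=-1$, and $G=-m$, where $0<m<1$. Then $J^*=-m$, $\epsilon=1+\alpha m$, and $r^*=0$. The greedy rule never stops, so it loses $1/(1-\alpha)-m$. Take $m$ small.

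*(c)* Let $z_t\in\{0,1\}$ be a stationary Markov chain that moves from 0 to 1 with probability $p$ and from 1 to 0 with probability $q$. Write $\rho=p/(p+q)$ for the probability that $z_t=1$. Let $\omega_t$ be independent fair signs, independent of this chain. For $m>0$, set

$$\phi_t=\begin{cases}\omega_t,&z_{t-1}=0,\\-1,&z_{t-1}=1,\end{cases}\qquad g_t=\phi_t,\qquad G_t=\phi_t-m.$$

Then $x_t=(\phi_t,z_t)$ is an irreducible chain with four states. Let $\mathcal F_t$ be generated by its past and the randomization. Since $E_t[\phi_{t+1}]=-z_t$,

$$J_0^\tau=\phi_0-E_0\Big[\sum_{s=0}^{\tau-1}\alpha^{s+1}z_s+m\alpha^\tau\Big].\tag{9}$$

In particular, $\phi_t-m\le J_t^*\le\phi_t$.

Fix $q$, $m$, and an integer $N\ge1$, and let $p\to0$. On $\{z_0=1\}$ we have $\alpha\le\phi_0-Q_0^*\le\alpha(1+m)$. On $\{z_0=0\}$, comparison with never stopping gives $0\le\phi_0-Q_0^*\le p\sum_ss\alpha^{s+1}$. For small $p$, states with the same $\phi$ thus have different values of $Q^*$, and

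$$0<\epsilon\le\|\phi-Q^*\|_\pi\le\big(\alpha(1+m)+o(1)\big)\sqrt\rho.\tag{10}$$

For each $p$, take any observable $\tau$, and let $\Lambda=J_0^*-J_0^\tau$. We claim that

$$\liminf_{p\to0}\frac{E[\Lambda^2]^{1/2}}{\sqrt\rho}\ge(1-q)^N\sum_{s=0}^{N-1}\alpha^{s+1}-m.\tag{11}$$

It suffices to consider sequences along which $E[\Lambda^2]\to0$. By (9) and comparison with never stopping, $E[\Lambda]\ge mE[\alpha^\tau]-\rho/(1-\alpha)$. Therefore $\operatorname{Prob}[\tau<N]\to0$.

For $i\ge0$, consider the events

$$B_i=\{z_{-i-1}=0,\ z_{-i}=\cdots=z_N=1\},$$

$$B_i'=\{z_{-i-1}=\cdots=z_N=0,\ \omega_{-i+1}=\cdots=\omega_N=-1\}.$$

Conditioned on either event, $\phi_{-i+1}=\cdots=\phi_N=-1$, and $(\phi_s)_{s\le-i}$ has its conditional law given $z_{-i-1}=0$. The observations through time $N$ thus have the same law under both. Since $\operatorname{Prob}[B_i']\to2^{-N-i}>0$,

$$\operatorname{Prob}[\tau<N\mid B_i]=\operatorname{Prob}[\tau<N\mid B_i']\to0.$$

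Up to a null set, the $B_i$ partition $B=\{z_0=\cdots=z_N=1\}$. The probabilities $\operatorname{Prob}[B_i\mid B]=q(1-q)^i$ do not depend on $p$, so dominated convergence gives $\operatorname{Prob}[\tau<N\mid B]\to0$. By (9) and $J_0^*\ge\phi_0-m$,

$$E[\Lambda\mid z_0=1]\ge(1-q)^N\operatorname{Prob}[\tau\ge N\mid B]\sum_{s=0}^{N-1}\alpha^{s+1}-m.$$

Since $E[\Lambda^2]^{1/2}\ge\sqrt\rho\,E[\Lambda\mid z_0=1]$, this proves (11).

Now choose $N$ large, then $q$ and $m$ small, and finally $p$ small. The rules in (11) were arbitrary, so (10) and (11) give Part (c).

*(d)* Let $N=4w^2=1/(1-\alpha)$ and $h=N^{3/4}$. Let $x_{t+1}=x_t+1$ modulo $N$, with $\pi$ uniform. Write $|x|$ for the cyclic distance from 0, and let $I=\{N/4,\ldots,N/2-1\}$. Define

$$J^*(x)=h\max\{1-|x|/w,0\},\qquad Q^*=J^*-\mathbf 1_I,\qquad g=Q^*-\alpha PJ^*.$$

Let $G=0$ on $I\cup\{0\}$ and $G=-h$ elsewhere. Since $J^*$ vanishes on $I$, we have $J^*=\max\{G,Q^*\}$, so these are indeed the optimal values.

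Let $\phi$ be the component of $Q^*$ orthogonal to $g$. It is nonzero, because $Q^*\ne0$ and $Q^*(-w)=0\ne g(-w)$. Then $r^*=0$ and $\epsilon=|\langle Q^*,g\rangle_\pi|/\|g\|_\pi$.

We have $\|J^*\|_\pi^2\le2wh^2/N=N$ and $\|J^*-PJ^*\|_\pi^2=2h^2/(wN)=4$. Also $g=-1$ on $I$. Hence

$$\tfrac12\le\|g\|_\pi\le\tfrac12+2+N^{-1/2}<3.$$

Since $P$ is an isometry here,

$$2\langle Q^*,g\rangle_\pi=\|g\|_\pi^2+\tfrac14+(1-\alpha^2)\|J^*\|_\pi^2\le\|g\|_\pi^2+\tfrac94.$$

It follows that $0<\epsilon<4$.

Suppose that $\nu\ge0$ and $x_0\in\{N/2,\ldots,N-1\}$. The rule stops no later than its arrival at 0. It therefore stops within $N/2$ steps, at a state outside $I$, where $J^*-G\ge h$. By Lemma 1, the loss is at least $\alpha^{N/2}h\ge h/2$, so $E[L_0^\nu]\ge h/4$.

If $\nu<0$, the rule never stops, and Lemma 1 gives $E[L_0^\nu]=N/4\ge h/4$. In both cases $E[L_0^\nu]\ge h\epsilon/16$. **q.e.d.**

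By stationarity, Part (c) applies at every starting time. The losses in that example are bounded, so the reverse Fatou lemma transfers the lower bound to the expected path average of the squared loss. Hence no algorithm that sees only rewards and basis functions can improve the root-mean-square bound in Theorem 2(b).

## 5 An Extension to Finite-Time Bounds

With bounded basis functions, the same identities give explicit bounds at every time.

### 5.1 Assumptions and Main Result

**Assumption 4** *We have $\|\phi_t\|\le1$ and $\sigma_t\le\sigma$ for all $t$, where $\sigma$ is a constant.*

The second condition holds whenever the rewards are bounded. We consider the iteration

$$r_{t+1}=r_t+M_t^{-1}\phi_t\delta_t$$

with either of two gains. For each, we define a quantity $H_n$ that appears in the bound:

$$\text{(A)}\quad M_t=\frac1\gamma I,\qquad H_n=\gamma n;$$

$$\text{(B)}\quad M_t=\frac1\gamma I+\gamma\sum_{s=0}^t\phi_s\phi_s',\qquad H_n=\frac K\gamma\log\Big(1+\frac{\gamma^2n}K\Big).$$

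Choice (A) is algorithm (3) with a constant step size. Choice (B) is a regularized form of the fixed point Kalman filter of Choi and Van Roy (2006). As before, $Q_t=\phi_t'r_t$.

**Theorem 4** *Let Assumptions 1 and 4 hold, let $\kappa\in(0,1]$, and let $0<\gamma\le\kappa(1-\alpha^2)/20$. Define*

$$\mathcal E_n=\inf_r\left\{\sum_{t=0}^nE\big[(\phi_t'r-Q_t^*)^2\big]+\frac{\|r-r_0\|^2}\gamma\right\}+7\sigma^2H_n.$$

*Then, for either gain and every $n$,*

$$\sum_{t=0}^nE\big[(Q_t-Q_t^*)^2\big]\le\frac{1+\kappa}{1-\alpha^2}\,\mathcal E_n,$$

$$\sum_{t=0}^nE\big[(L_t)^2\big]\le\frac{1+\kappa}{(1-\alpha)^2}\sum_{j=0}^\infty(1-\alpha)\alpha^j\mathcal E_{n+j}.$$

The average over $j$ appears because a rule started by time $n$ may stop later. If $Q_t^*=\phi_t'r$ for a fixed $r$ and all $t$, gain (B) has expected cumulative squared loss $O(\log n)$. No mixing time or eigenvalue of a covariance matrix enters the bound.

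### 5.2 Proof of Theorem 4

Fix $r$. Let $M_{-1}=I/\gamma$, $X_t=(r_t-r)'M_{t-1}(r_t-r)$, and $h_t=\phi_t'M_t^{-1}\phi_t\le\gamma$. By induction, each $r_t$ is square integrable. For either gain,

$$X_{t+1}\le X_t+\gamma d_t^2+2d_t\delta_t+h_t\delta_t^2.$$

By (4) and the Cauchy–Schwarz inequality, $|\zeta_t|\le\sqrt{\gamma h_t}\,|\delta_t|\le|\delta_t|/20$. Since $\delta_t=\xi_{t+1}-y_t-\eta_t+\zeta_t$, it follows that

$$2|d_t\zeta_t|\le\gamma d_t^2+h_t\delta_t^2,\qquad2\delta_t^2\le7(\xi_{t+1}^2+y_t^2+\eta_t^2).$$

Combine these inequalities with (5). Use $d_t^2\le2e_t^2+2\eta_t^2$, and drop the nonpositive term $(7h_t-1)y_t^2$. We obtain

$$X_{t+1}-X_t+e_t^2-\alpha^2u_{t+1}^2\le4\gamma e_t^2+(1+11\gamma)\eta_t^2+2d_t\xi_{t+1}+7h_t\xi_{t+1}^2.\tag{12}$$

To handle the endpoint, note that

$$\sum_{t\le n}a_t\le\sum_{t<n}(e_t^2-\alpha^2u_{t+1}^2)+e_n^2,\qquad e_n^2\le\frac{d_n^2}\gamma+\frac{\eta_n^2}{1-\gamma}\le X_n+(1+11\gamma)\eta_n^2.$$

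Also $4\gamma e_t^2\le\kappa a_t/5$ by Theorem 1(a). Summing (12) over $t<n$ and taking expectations gives

$$\Big(1-\frac\kappa5\Big)\sum_{t\le n}E[a_t]\le X_0+(1+11\gamma)\sum_{t\le n}E[\eta_t^2]+7\sigma^2E\Big[\sum_{t<n}h_t\Big].$$

For gain (A), clearly $\sum_{t<n}h_t\le H_n$. For gain (B), we use the determinant argument familiar from (Lai and Wei, 1982) and (Hazan et al., 2007):

$$\gamma h_t=1-\frac{\det M_{t-1}}{\det M_t}\le\log\frac{\det M_t}{\det M_{t-1}},\qquad\frac{\det M_{n-1}}{\det M_{-1}}\le\Big(1+\frac{\gamma^2n}K\Big)^K.$$

The last step applies the arithmetic–geometric mean inequality to the eigenvalues of $\gamma M_{n-1}$. Thus $\sum_{t<n}h_t\le H_n$ in this case too.

Since $1+11\gamma\le(1+\kappa)(1-\kappa/5)$, we conclude that

$$\sum_{t\le n}E[a_t]\le(1+\kappa)\mathcal E_n.$$

The first claim follows from Theorem 1(a). For the second, Theorem 1(b) gives

$$(1-\alpha)^2\sum_{t\le n}E\big[(L_t)^2\big]\le\sum_{j\ge0}(1-\alpha)\alpha^j\sum_{t\le n}E[a_{t+j}],$$

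and the inner sum is at most $(1+\kappa)\mathcal E_{n+j}$. **q.e.d.**

## 6 Conclusion

Q-learning for optimal stopping controls the quantity $e_t^2-\alpha^2u_t^2$ along the trajectory of any process with bounded fourth moments. This quantity bounds both the approximation error and the cost of a wrong decision. Working with it directly removes the need for a Markov model or a steady state, and it yields the exact performance coefficient $1/(1-\alpha)$.

The results have limits. Outside the stationary setting, they concern averages over starting times and do not assert that the weights converge. The exponent $3/4$ is shown to be exact only for constant shifts of this algorithm's threshold, and other algorithms may achieve a smaller mean loss. We have not shown that the remainder terms in Theorem 4 are optimal.
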